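# Exact Inversion of Random ReLU Generators Is NP-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU generator is NP-hard to invert when an adversary designs its weights. When the weights are Gaussian and the layers expand by a factor 2.1, any fixed latent code can be recovered one layer at a time. We ask whether random weights make inversion easy for *every* observation, and show that they do not.

In the realizable case we identify a critical expansion factor, asymptotically between 3 and 8. If all layers after the first exceed it, layer-wise inversion succeeds on the whole range. If the second layer expands by a factor between 2 and the critical one, and the first expands mildly, then the range of almost every Gaussian network has an affine slice that encodes 3SAT. Exact inversion is then intractable unless NP ⊆ P/poly, even after unlimited preprocessing of the weights.

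With arbitrarily small noise, optimal $\ell_\infty$ inversion is hard in the same sense at every constant expansion of at least 2.1 and every fixed depth of at least two. Binary latent codes behave in the opposite way: at fixed depth and any widths, one nonzero output reveals the code in polynomial time.

## 1 Introduction

Using a generator $G:\mathbb R^k\to\mathbb R^n$ as a signal prior [2] requires solving

$$\arg\min_z\|x-G(z)\|_p. \tag{1}$$

The simplest case is the realizable one, where $x=G(z^*)$ and any preimage is a solution.

Lei, Jalal, Dhillon and Dimakis [1] proved two complementary results about this case. One layer is inverted by a linear program, but several layers are NP-hard. On the other hand, for Gaussian layers that expand by 2.1, any fixed $z^*$ is recovered with high probability by one linear system per layer.

Later work has kept this division. The lower bounds for inversion [3, 4] use designed weights, and the smoothed lower bound for verification [5] perturbs a designed network. For random weights the results are algorithms, which need large expansion [6, 7] or widths growing with the depth [8, 9]. The layer-wise method was refined in [10], and injectivity of a Gaussian layer is studied in [11, 12, 13].

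The guarantee of [1] fixes the code before the weights are drawn, whereas those of [6, 7] hold for all codes at once. The distinction matters when one generator is reused on observations that depend on it. We study whether some algorithm can provide the stronger guarantee at small expansion, and whether (1) can be solved exactly at large expansion.

**Our Contributions:** For realizable observations we find the sharp expansion factor, for the layers after the first, that guarantees efficient inversion of every output whatever the first layer is. Above it, the method of [1] works. Below it, there are two-layer architectures on which a single typical Gaussian network encodes all 3SAT instances on $k^{1/50}$ variables. Only the observation changes with the instance. The widths $(k,\,1.1k,\,2.31k)$ are an example.

For noisy observations we prove the same kind of hardness for (1) with $p=\infty$, under the weight assumption of [1]. We also show that the binary-code problem, NP-hard in the worst case [1], becomes easy for every nonzero observation once the weights are random.

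Our notion of hardness follows decoding with preprocessing [14]. The proofs find a prescribed small structure inside a large random one, as in the strong lottery ticket theorem [15]. Here no weights are pruned: the observation selects the structure by deciding which neurons are active.

## 2 Setup

We consider generators

$$G(z)=\phi_d(\cdots\phi_1(z)),\qquad \phi_i(a)=\mathrm{ReLU}(W_ia),\qquad W_i\in\mathbb R^{n_i\times n_{i-1}},\quad n_0=k.$$

A matrix or network is *Gaussian* if its entries are independent $\mathcal N(0,1)$. A neuron is *active* if its preactivation is positive. *Layer-wise inversion* solves the equations of the active neurons in layers $d,\dots,2$, and then solves the linear program of [1] for the first layer.

We write $A_I$ for the rows of $A$ indexed by $I$, and $|h|$ for the coordinate-wise absolute value. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|M\|_\infty$ is the largest absolute row sum. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $k\to\infty$. We omit integer rounding of widths.

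A *formula* $\Phi$ is a 3-CNF on $\nu=\lfloor k^{1/50}\rfloor$ variables, with three distinct variables per clause. We identify it with the indicator vector of its set of clauses.

## 3 Invertibility for Realizable Gaussian Networks

We state the results here and prove them in the Appendix.

### 3.1 Inverting Every Output above a Critical Expansion

Every layer after the first receives a nonnegative input. For $A\in\mathbb R^{m\times n}$ let

$$f(A)=\min_{a\ge0,\ a\ne0}\#\{i:(Aa)_i>0\}.$$

The *critical expansion* $\alpha_n$ is the least ratio $m/n$ for which a Gaussian $A$ has $\mathbb Ef(A)\ge n$.

**Theorem 1 (Layer-wise Inversion of the Whole Range).** For large $n$, $3-o(1)\le\alpha_n\le8$. Fix $\eta>0$, and let $G$ be Gaussian with $n_i\ge(1+\eta)\alpha_{n_{i-1}}n_{i-1}$ for all $i\ge2$. With probability $1-e^{-\Omega(n_1)}$, layer-wise inversion finds a preimage of every point in the range of $G$.

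This is the argument of [1] combined with the injectivity criterion of [11], restricted to the orthant. Our main result is that no algorithm can lower the constant.

### 3.2 Hardness below the Critical Expansion

**Assumption 1.** $G$ is a two-layer Gaussian network, and one of the following holds:

- (a) $n_1=(1+\kappa)k$ and $(2+\eta)n_1\le n_2\le(1-\eta)\alpha_{n_1}n_1$, where $\eta>0$ is fixed and $\kappa>0$ is a constant sufficiently small in terms of $\eta$;
- (b) $n_1=1.1k$ and $n_2=2.1n_1$.

In both cases layer-wise inversion finds a preimage of $G(z^*)$ w.h.p. for each fixed $z^*$. Some expansion in the first layer is necessary for hardness: if $n_1\le k$, that layer maps onto the orthant and inversion is a linear program.

**Theorem 2 (The Range of a Random Network Encodes 3SAT).** Under Assumption 1, w.h.p. there is an affine map $\Phi\mapsto x_\Phi$ such that, for every formula $\Phi$,

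$$x_\Phi\in G(\mathbb R^k)\iff\Phi\text{ is satisfiable}.$$

If $G(z)=x_\Phi$, the signs of the first $\nu$ coordinates of $W_1z$ satisfy $\Phi$.

**Corollary 1 (Hardness with Preprocessing).** Round the weights to $k^C$ bits, for a sufficiently large constant $C$. Suppose that for all large $k$, a constant fraction of the networks in Assumption 1 have polynomial-size circuits that decide membership in the range, or find a preimage whenever one exists. Then NP ⊆ P/poly. The circuits may depend arbitrarily on the weights.

The hardness extends to greater depth by appending layers as in Theorem 1, since they are injective on the orthant.

The proof works near a code at which $r$ hidden neurons and many output neurons have preactivation zero. There, inversion reduces to an equation $|h|=M'h+q$ in the $r$ hidden preactivations. The observation sets $q$ freely. It also chooses which of the zero outputs to switch on, and this choice determines $M'$. We show that exponentially many choices give nearly pairwise independent matrices $M'$. One of them is therefore close to a matrix for which the equation is NP-hard. The zero outputs have a second role: their inequalities exclude all distant preimages.

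### 3.3 Inverting Binary Codes in Polynomial Time

In the worst case, binary codes are NP-hard to recover already with two layers [1]. Under random weights the discrete problem is easier than the continuous one.

**Theorem 3 (One Output Determines a Binary Code).** Fix $d$. Let each $W_i$ be an arbitrary matrix with entries in $[-1,1]$ plus $\sigma$ times a Gaussian matrix, where $0<\sigma\le1$. With probability at least $1-2^{-k}$, every $z\in\{\pm1\}^k$ can be recovered from any one nonzero coordinate of $G(z)$. The running time and the number of bits read are polynomial in the widths and in $\log(1/\sigma)$.

For a Gaussian network, the probability that some binary code has output zero is at most $2^k\sum_{i\ge1}2^{-n_i}$. So the networks of Theorem 2 are w.h.p. efficiently invertible on all binary codes. The algorithm applies the lattice method of Lagarias and Odlyzko [16], as analyzed in [17, 18], to the paths of the network.

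## 4 Invertibility for Noisy Gaussian Networks

For one layer, the set $\{z:\|x-G(z)\|_\infty\le\epsilon\}$ is a polyhedron, so (1) with $p=\infty$ is solved exactly by linear programming. For more layers, [1] obtains approximate solutions. We show that no constant expansion makes an exact solution possible.

**Assumption 2.** $G$ is Gaussian of fixed depth $d\ge2$, and each ratio $n_i/n_{i-1}$ is a constant at least $2.1$.

**Theorem 4 (Hardness at Arbitrarily Small Noise).** Under Assumption 2, w.h.p. there is a code $z_0\neq0$ with the following property. For every sufficiently small $\epsilon>0$ there is an affine map $\Phi\mapsto x_\Phi$ such that, for every formula $\Phi$, $\|x_\Phi-G(z_0)\|_\infty\le2\epsilon$ and

$$\exists z:\ \|x_\Phi-G(z)\|_\infty\le\epsilon\iff\Phi\text{ is satisfiable}.$$

**Corollary 2.** Under Assumption 2, Corollary 1 holds for the task of solving (1) exactly with $p=\infty$.

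## 5 Conclusion

Random weights make typical observations easy to invert, but they leave NP-hard observations in the range. As a condition on the layers after the first, the expansion needed by layer-wise inversion is the best possible for any efficient algorithm, unless NP ⊆ P/poly.

The hard observations depend on the weights, and our reductions are non-uniform. Theorem 2 needs a mildly expanding first layer, so the noiseless case in which both layers expand by 2.1 remains open. We have not proved that $\alpha_n$ converges, or an $\ell_2$ version of Theorem 4.

## Appendix A: Theoretical Analysis

### A.1 Standard Facts

**Fact 1.** For constants $\gamma,C>0$ there is $c>0$ such that the following holds w.h.p. for a Gaussian matrix with both sides at most $Cn$. Every submatrix whose side lengths differ by at least $\gamma n$ has all singular values in $[c\sqrt n,\sqrt n/c]$.

Indeed, by [19, Proposition 10.4] one such submatrix violates the lower bound with probability at most $(O(c/\gamma))^{\gamma n}$, and there are at most $4^{Cn}$ submatrices. The upper bound follows from the norm of the whole matrix.

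**Fact 2** [20]. Consider $m$ random linear functionals in general position on an $s$-dimensional space, with joint law invariant under changing the sign of any one. They are simultaneously positive somewhere with probability $\mathbb P(\mathrm{Bin}(m-1,\frac12)\le s-1)$.

**Fact 3** [21]. A polynomial $P$ of degree $D$ in standard Gaussians satisfies $\mathbb P(|P|\le\rho\|P\|_{L^2})=O(D\rho^{1/D})$. By the Hermite expansion, $\|P\|_{L^2}$ is at least the absolute value of any top-degree coefficient.

**Fact 4.** If $\|X^\top\lambda\|_1\ge b\|\lambda\|$ for all $\lambda$, then by duality $Xy=v$ has a solution with $\|y\|_\infty\le\|v\|/b$. For a Gaussian $X\in\mathbb R^{s\times n}$ with $s/n$ below a small absolute constant, the hypothesis holds w.h.p. with $b=n/2$ [22].

### A.2 A Robust Hard Equation

Absolute value equations are NP-hard [23]. We need a version with one fixed matrix that tolerates perturbation.

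Index $r=\nu+8\binom\nu3\le2k^{0.06}$ coordinates by the variables and by all possible clauses. Define $M\in\mathbb R^{r\times r}$ as follows. The row of a variable is zero. The row of a clause has $+1$ at its positive literals and $-1$ at its negated ones. Let $q=q_\Phi$ equal $1$ at variables, $2$ at clauses of $\Phi$, and $4$ at other clauses. Then $q_\Phi$ is affine in $\Phi$.

**Lemma 1.**

- (a) If $\Phi$ is satisfiable and $\|M'-M\|_\infty\le\frac1{100}$, then $|h|=M'h+q$ has a solution with $\|h\|_\infty\le8$.
- (b) If $\big\||h|-Mh-q\big\|_\infty\le(1+\|h\|_\infty)/50$, the signs of the variable coordinates of $h$ satisfy $\Phi$.

*Proof.* (a) Extend a satisfying $\pm1$ assignment to $h^0$ by setting $h^0_c=(Mh^0)_c+q_c\in[1,7]$ for each clause $c$. With $D=\mathrm{diag}(\mathrm{sign}\,h^0)$ we have $(D-M)h^0=q$. Since $MDM=0$, the inverse of $D-M$ is $D+DMD$, of norm at most $4$. Hence $h=(D-M')^{-1}q$ exists and $\|h-h^0\|_\infty\le0.04\|h\|_\infty$. This gives $\|h-h^0\|_\infty\le0.3$, so $Dh=|h|$.

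(b) Let $\theta$ be the left side. Variable coordinates have $|h_i|\in[1-\theta,1+\theta]$, so $\|h\|_\infty\le7+4\theta$. Thus $50\theta\le8+4\theta$ and $\theta<1/4$. A violated clause of $\Phi$ would give $|h_c|\le2-3(1-\theta)+\theta<0$. ∎

The next lemma finds the absolute value in the first layer. Write $W=W_1$, and let $K$ be its first $r$ neurons.

**Lemma 2.** Suppose $W_Kz_0=0$ and all other coordinates of $Wz_0$ are nonzero. Let $P$ be the active set, assume $W_P$ has rank $k$, and put $a_0=\phi_1(z_0)$. Define

$$V=\{a:\ a_P=W_Pz\text{ for some }z,\ \ a_j=0\text{ for }j\notin P\cup K\},\qquad \Pi a=(W_Kz,\ 2a_K-W_Kz).$$

Then $\dim V=k+r$, $a_0\in V$ and $\Pi a_0=0$. A vector $a$ close enough to $a_0$ lies in the range of $\phi_1$ if and only if $a\in V$ and $\Pi a=(h,|h|)$ for some $h$. In that case $a=\phi_1(z)$ forces $h=W_Kz$. If $W_P$ and $W_K$ have singular values $\Theta(\sqrt k)$, then $\Pi:V\to\mathbb R^{2r}$ has singular values $\Theta(1)$.

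*Proof.* Near $a_0$ we have $a_P>0$. So $a=\phi_1(z)$ requires $W_Pz=a_P$, which puts $z$ near $z_0$, where the neurons outside $P\cup K$ are off. The remaining condition is $a_K=\mathrm{ReLU}(W_Kz)$, and $2\,\mathrm{ReLU}(h)-h=|h|$. Finally, $\Pi$ is the direct sum of $W_KW_P^+$ and the identity, followed by a fixed invertible $2\times2$ block matrix. ∎

Let $\xi(q)\in V$ equal $q/2$ on $K$ and zero elsewhere. Then $\Pi\xi(q)=(0,q)$.

### A.3 Kernels of Gaussian Submatrices

For subspaces of equal dimension, let $\mathrm{dist}$ be the sine of the largest principal angle. An invertible linear map multiplies it by at most its condition number.

Let $E_0=\{(h,Mh)\}$. If $\mathrm{dist}(E,E_0)\le\delta=o(1/r)$, then

$$E=\{(h,M'h)\}\quad\text{with}\quad\|M'-M\|_\infty=O(r^{3/2}\delta). \tag{2}$$

Indeed, $\|M\|\le\sqrt{3r}$, and every $(h,g)\in E$ has $\|g-Mh\|\le(1+\|M\|)\delta\|(h,g)\|$. This gives $\|g-Mh\|=O(r\delta)\|h\|$.

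**Lemma 3 (Prescribed Kernels).** Fix $C>0$ and let $r<R\le N^{0.07}$. Let $\Pi\in\mathbb R^{R\times N}$ have rank $R$ and condition number at most $N^C$. Let $E_*\subset\mathbb R^R$ have dimension $r$, and let $B\in\mathbb R^{t\times N}$ be Gaussian with $t\ge2N$. There is a fixed family $\mathcal T$ of row sets of size $N-r$ such that

$$X=\#\{T\in\mathcal T:\ \mathrm{dist}(\Pi\ker B_T,E_*)\le N^{-C}\}$$

satisfies $\mathbb EX\to\infty$, and $X\ge\mathbb EX/2$ with probability $1-o(1)$, as $N\to\infty$. Both statements are uniform in $\Pi$ and $E_*$.

*Proof.* Write $\Pi=\Theta\Pi_0$, where $\Pi_0$ has orthonormal rows. The event for $T$ is $\Pi_0\ker B_T\in\mathcal U$, where $\mathcal U$ contains a ball of radius $N^{-2C}$ in the Grassmannian. The subspace $\Pi_0\ker B_T$ is uniformly distributed, and the Grassmannian is covered by $N^{O(R^2)}$ such balls. So the event has probability $p\ge e^{-N^{0.2}}$.

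Choose $\mathcal T$ greedily among subsets of $[2N]$ so that pairwise intersections have size at most $0.9N$. There are $2^{2N-o(N)}$ candidates and each choice excludes at most $2^{0.95N}$. Hence $|\mathcal T|\ge2^N$ and $\mathbb EX\to\infty$.

Take $T\ne T'$ in $\mathcal T$. The space $F=\ker B_{T\cap T'}$ is uniformly random of dimension at least $N/10$. Given $B_{T\cap T'}$, the kernels of $B_T$ and $B_{T'}$ are independent uniform $r$-dimensional subspaces of $F$. The image of each under $\Pi_0$ is distributed as the span of $r$ independent $\mathcal N(0,\Gamma)$ vectors, where $\Gamma=\Pi_0\,\mathrm{Proj}_F\,\Pi_0^\top$.

By concentration of random projections and a net of the unit sphere of $\mathbb R^R$, the condition number of $\Gamma$ is at most $\beta=1+N^{-1/4}$, except with probability $e^{-\Omega(\sqrt N)}$. On this event, rescale so that $I\preceq\Gamma\preceq\beta I$. The density of $\mathcal N(0,\Gamma)$ is then at most $\beta^{R/2}$ times that of $\mathcal N(0,\beta I)$. Spans ignore scale, so each of the two events has conditional probability at most $\beta^{rR/2}p=(1+o(1))p$.

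Both events therefore occur with probability at most $(1+o(1))p^2+e^{-\Omega(\sqrt N)}=(1+o(1))p^2$. Chebyshev's inequality finishes the proof. ∎

**Lemma 4.** In Lemma 3, suppose $\Pi$ has bounded condition number, and replace $B$ by a uniformly random $Q\in\mathbb R^{t\times N}$ with orthonormal columns. With probability $1-o(1)$, some $T$ of size $N-r$ has $\mathrm{dist}(\Pi\ker Q_T,E_*)=O(N^{-0.4})$.

*Proof.* We may assume $\Pi$ has orthonormal rows. Write a Gaussian matrix as $B=Q\Sigma^{1/2}$, where $\Sigma=B^\top B$ is independent of $Q$. Put $\Theta=(\Pi\Sigma^{-1}\Pi^\top)^{1/2}$ and $\Pi'=\Theta^{-1}\Pi\Sigma^{-1/2}$. Then $\Pi'$ has orthonormal rows, and $\Pi\ker B_T=\Theta\,\Pi'\ker Q_T$.

The Schur complement $\Theta^{-2}$ is an $R\times R$ Wishart matrix with $t-N+R\ge N$ degrees of freedom. So, with probability $1-o(1)$, a multiple of $\Theta$ is within $N^{-0.4}$ of the identity. Lemma 3 with $C=1$ now gives the claim for $\Pi'$. Since $Q$ is independent of $\Pi'$ and invariant under right rotations, the claim for $\Pi$ has the same probability. ∎

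### A.4 Proof of Theorem 1

Let $e(m)=\mathbb Ef(A)$ for a Gaussian $A\in\mathbb R^{m\times n}$. Evaluating a minimizer on a random subset of the rows shows that $e(m)/m$ is nondecreasing. Adding or changing one row changes $f$ by at most one. The bounded differences inequality therefore gives, with probability $1-e^{-\Omega(n)}$,

$$f(A)\ge n\ \text{ if }m\ge(1+\eta)\alpha_nn,\qquad f(A)\le(1-\tfrac{3\eta}4)n\ \text{ if }m\le(1-\eta)\alpha_nn, \tag{3}$$

provided $\alpha_n$ is bounded.

By [12, Proposition 1.1 and Theorem 1.8], at $m=7.7n$ every nonzero input activates at least $n$ neurons w.h.p. Monotonicity of $e(m)/m$ gives $\alpha_n\le8$. (The bound in [13] improves this to $7$.)

For the lower bound take $m=(3-2\gamma)n$. Apply Fact 2 to the $n$ coordinate functionals and $(1-\gamma)n$ rows; sign invariance comes from flipping columns and rows of $A$. W.h.p. some $a>0$ makes those rows negative. About half of the other $(2-\gamma)n$ rows are active at $a$, so $e(m)<n$.

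Finally, by (3) and a geometric sum over the layers, $f(W_i)\ge n_{i-1}$ for all $i\ge2$ with probability $1-e^{-\Omega(n_1)}$. Any $n_{i-1}$ rows of $W_i$ are independent. So a nonzero output of layer $i$ determines its input by linear equations, and a zero output forces a zero input. The first layer is a linear program. ∎

### A.5 Proof of Theorem 2

Write $n=n_1$. Split $W_2$ into a block $Y$ of $t$ rows and a block $A$ of the remaining rows. We use the following parameters:

- in case (a), $t=\tau n$ and $N=t/8$, where $\tau=\tau(\eta)$ is small and $\kappa\le\tau/8$;
- in case (b), $t=0.3k$ and $N=0.04k$.

In both cases

$$n-k+N\le0.49\,t. \tag{4}$$

Let $P=[n]\setminus K$, and define

$$L=\{z:W_Kz=0,\ YWz=0\},\qquad\mathcal C=\{z\in L:W_Pz>0\}.$$

On $\mathcal C$ the first layer equals $Wz$. To find a suitable code in $\mathcal C$, we first show that a point with few active neurons can be given a margin.

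**Lemma 5.** For every $\gamma>0$ there is $\mu>0$ such that the following holds w.h.p. for a Gaussian $A$ with $n$ columns and at most $8n$ rows. Some $a'$ has $\|a'\|\le2\sqrt n$, $\min_ja'_j\ge\mu$, and at most $f(A)+4\gamma n$ rows with $(Aa')_i>-\mu\sqrt n$.

*Proof.* Take $c$ from Fact 1, and note that $\|A\|\le4\sqrt n$ w.h.p. Let $a$ attain $f(A)$, with $\|a\|=\sqrt n$. Fix $0<\beta<\min(c/14,1/2)$, and set

$$J=\{j:a_j\ge\beta\},\qquad I=\{i:|(Aa)_i|\le\beta\sqrt n\}.$$

Then $\|A_{I,J}a_J\|\le7\beta n$ and $\|a_J\|\ge\sqrt n/2$. Fact 1 forces $|I|<|J|+\gamma n$. Discard at most $3\gamma n$ rows of $I$ to get a set $I'$ that is empty or has $|I'|\le|J|-2\gamma n$.

Let $v=A_{I',J}^\top\lambda$ for a unit vector $\lambda$. After deleting the $\gamma n$ largest entries of $v$ in absolute value, the remainder has norm at least $c\sqrt n$ by Fact 1, and at most $\|v\|_1/\sqrt{\gamma n}$. So $\|v\|_1\ge c\sqrt\gamma\,n$. By Fact 4 there is $y$ supported on $J$ with $A_{I'}y=-\sqrt n\,\mathbf 1$ and $\|y\|_\infty=O(1)$. If $I'$ is empty, take $y=0$.

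Put $a'=a+\theta y+\theta^2\mathbf 1$ for a small constant $\theta$. Its coordinates are at least $\theta^2$, and $\|a'\|\le2\sqrt n$. By the bound on $\|A\|$, the following hold apart from $O(\theta^2n)\le\gamma n$ exceptional rows:

- rows of $I'$ with $(Aa)_i\le0$ have $(Aa')_i\le-\theta\sqrt n/2$;
- rows with $(Aa)_i<-\beta\sqrt n$ have $(Aa')_i\le-\beta\sqrt n/2$.

Take $\mu=\theta^2$. ∎

**Step 1: A base code.** *W.h.p. there is $z_0\in\mathcal C$ at which exactly $k+r-N$ rows of $A$ are positive and the others are negative.*

The cone $\mathcal C$ is convex and open in $L$, and the rows of $AW$ define distinct hyperplanes in $L$. A generic segment crosses them one at a time. It therefore suffices to find a point of $\mathcal C$ with at most $k+r-N$ nonnegative rows, and another with at least $k+r-N$ positive rows.

*Case (a).* By (3) and Lemma 5, there is a vector $a^-$ with at most $(1-\eta/2)n$ rows above $-\mu\sqrt n$. For small $\mu$ and $\tau$, the vector $a^+=\mathbf 1$ has w.h.p. at least $(1+\eta/4)n$ rows above $\mu\sqrt n$. Both vectors are independent of $W$ and $Y$. By permuting columns at random before choosing $a^-$, we may assume its coordinates are exchangeable. Then $\|a^\pm_K\|^2=o(n)$ w.h.p.

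Write the range of $W$ as $\ker H$, where $H$ is a Gaussian $(n-k)\times n$ matrix independent of $W_2$. Let $X$ consist of the columns $P$ of $H$ stacked on those of $Y$. It has at most $2\tau n$ rows, and w.h.p. $\|Xa_P^\pm\|=O(\sqrt\tau\,n)$. By Fact 4 there are $y^\pm$ with $Xy^\pm=Xa_P^\pm$ and $\|y^\pm\|_\infty=O(\sqrt\tau)<\mu$.

The vector equal to $a_P^\pm-y^\pm$ on $P$ and zero on $K$ is therefore $Wz^\pm$ for some $z^\pm\in\mathcal C$. Passing from $a^\pm$ to $Wz^\pm$ moves only $O(\tau n/\mu^2)$ rows by $\mu\sqrt n$ or more. For small $\tau$, the two counts are at most $(1-\eta/4)n$ and at least $n$, and $k+r-N$ lies between them.

*Case (b).* The space $L$ has dimension $0.7k-r$. Consider on $L$ the rows of $W_P$ and $0.25k$ rows of $AW$. These are at most $1.35k$ functionals in general position. Flipping a row of $W_P$ together with the matching column of $W_2$ preserves $W_2W$ and $L$, and flips just one functional. So does flipping one of the chosen rows of $A$.

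By Fact 2, w.h.p. $\mathcal C$ contains a point where the chosen rows are all negative, and one where they are all positive. The other $1.76k$ rows of $A$ are independent of these points. The two counts are thus $(0.88+o(1))k$ and $(1.13+o(1))k$, and they bracket $0.96k+r$.

In both cases, the existence of $z_0$ depends on $Y$ only through $\ker Y$. We therefore choose $z_0$ as a function of

$$\mathcal F=(W,\ A,\ Y^\top Y).$$

Given $\mathcal F$, the law of $Y$ is still invariant under left multiplication by orthogonal matrices. Let $S$ be the set of active rows of $A$ at $z_0$, and take $a_0,V,\Pi$ from Lemma 2. Here $V$ and $\Pi$ depend only on $W$, and w.h.p. $\Pi$ has singular values $\Theta(1)$.

**Step 2: No distant preimages.** By (4), $\dim\ker A_S\le0.49t$. Since any $n$ rows of $W_2$ are independent, $Y$ is injective on $\ker A_S$. Given $\mathcal F$, the image $Y\ker A_S$ is a uniformly random subspace of $\mathbb R^t$. By Fact 2, w.h.p.

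$$A_S\xi=0\ \text{ and }\ Y\xi\le0\quad\Longrightarrow\quad\xi=0. \tag{5}$$

By homogeneity there is $\Lambda$ such that $\|\xi\|_\infty\le\Lambda(\|A_S\xi\|_\infty+\|\mathrm{ReLU}(Y\xi)\|_\infty)$ for all $\xi$. Apply this to $\xi=\phi_1(z)-a_0$ and use $Ya_0=0$. Whenever $G(z)$ is positive on $S$,

$$\|\phi_1(z)-a_0\|_\infty\le2\Lambda\|G(z)-G(z_0)\|_\infty. \tag{6}$$

**Step 3: Choosing the outputs to switch on.** Let $F=V\cap\ker A_S$, which has dimension $N$. Choose an orthonormal basis of $V$, depending only on $W$, whose first $2r$ vectors span the row space of $\Pi$. In this basis $W_2|_V$ is Gaussian. Fact 1 holds for all its submatrices at once, so it applies to our choice of $S$ and gives two bounds.

- The rows of $A_S$ and $Y$ outnumber $\dim V$ by $t-N$. Hence $Y|_F$ has bounded condition number.
- The last $k-r$ columns outnumber the rows $S$ by $N-2r$. Hence every choice of the first $2r$ coordinates extends to a vector of $F$ of comparable norm. So $\Pi|_F$ is onto, with bounded condition number.

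Write $Y|_F=Q\Delta$, where $\Delta$ is positive definite and $Q$ is an isometry. Given $\mathcal F$, the map $\Delta$ is fixed and $Q$ is uniform. Apply Lemma 4 to $\Pi\Delta^{-1}$ and $E_0$, and then use (2). W.h.p. some set $T$ of $N-r$ rows of $Y$ satisfies

$$\Pi E=\{(h,M'h)\},\qquad\|M'-M\|_\infty\le\tfrac1{100},\qquad\text{where }E=V\cap\ker A_S\cap\ker Y_T. \tag{7}$$

**Step 4: The observations.** The space $\ker\Pi$ is independent of $Y$ and has dimension $k-r\ge t$. So some $\xi_1\in\ker\Pi$ has $Y\xi_1$ equal to $1$ on $T$ and $-1$ elsewhere. Take $\epsilon_1>0$ small, and then $\epsilon_2>0$ much smaller, uniformly over formulas. Define

$$a_\Phi=a_0+\epsilon_1\xi_1+\epsilon_2\,\xi(q_\Phi),\qquad x_\Phi=\mathrm{ReLU}(W_2a_\Phi).$$

The vector $W_2a_\Phi$ is positive on $S\cup T$ and negative elsewhere, so $x_\Phi$ is affine in $\Phi$.

Suppose $\Phi$ is satisfiable. Take $h$ from Lemma 1(a), and $\zeta\in E$ with $\Pi\zeta=(h,M'h)$. Then $a=a_\Phi+\epsilon_2\zeta$ has $\Pi a=\epsilon_2(h,|h|)$, so $a=\phi_1(z)$ for some $z$ by Lemma 2. On $S\cup T$ we have $W_2a=W_2a_\Phi$, and the other coordinates stay negative. Thus $G(z)=x_\Phi$.

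Conversely, suppose $G(z)=x_\Phi$. By (6), $a=\phi_1(z)$ is close to $a_0$. By Lemma 2, $a\in V$ and $\Pi a=\epsilon_2(h,|h|)$, where $h=W_Kz/\epsilon_2$. The equations on $S\cup T$ say that $a-a_\Phi\in E$. By (7), $|h|=M'h+q_\Phi$. Lemma 1(b) shows that the signs of the variable coordinates satisfy $\Phi$. ∎

### A.6 Proof of Theorem 3

Fix an output neuron. There are $p=n_0n_1\cdots n_{d-1}$ paths from the inputs to it. Let $m\in\mathbb R^p$ list the products of the weights along these paths. If the neuron outputs $x\ne0$, then $x=\langle c,m\rangle$. Here $c_\pi$ is the input bit at the start of $\pi$ if all later neurons of $\pi$ are active, and $0$ otherwise. Some path has $c_\pi\ne0$, and varying its starting point reveals all of $z$. So it suffices to find $c\in\{0,\pm1\}^p$.

Put $H=2^{p/2+1}(p+1)$. Distinct paths give distinct monomials. For a nonzero integer vector $b$, the polynomial $\langle b,m\rangle$ therefore has $L^2$ norm at least $\sigma^d$. By Fact 3 and a union bound, with probability at least $1-2^{-k}$,

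$$|\langle b,m\rangle|\ge\rho\quad\text{for all output neurons and all integer }b\text{ with }0<\|b\|_\infty\le2H,$$

where $\log(1/\rho)=O(p^2+\log(n_d/\sigma))$.

Take $\Lambda=2(p+2)H/\rho$, and integers $\tilde m_\pi,\tilde x$ within $1$ of $\Lambda m_\pi,\Lambda x$. Consider the lattice

$$\{(b,\ b_0,\ \langle b,\tilde m\rangle-b_0\tilde x):\ b\in\mathbb Z^p,\ b_0\in\mathbb Z\}.$$

The choice $(b,b_0)=(c,1)$ gives a vector of norm at most $2(p+1)$. The LLL algorithm [24] approximates the shortest vector within a factor $2^{p/2}$ in polynomial time, so it returns a nonzero vector of norm at most $H$.

For this vector, $\Lambda|\langle b-b_0c,m\rangle|\le(p+2)H$ and $\|b-b_0c\|_\infty\le2H$. Hence $b=b_0c$. Since the vector is nonzero, $b_0\ne0$ and $c=b/b_0$. ∎

### A.7 Proof of Theorem 4

**Base code.** Choose a unit vector $z_0\in\ker W_K$ as a function of $W_K$. Every other neuron is active at $z_0$ with probability $1/2$, independently within its layer. Multiplying the active rows by independent random signs makes them Gaussian. So w.h.p. layer $i$ has at least $1.04n_{i-1}$ active rows, and they form a matrix of bounded condition number.

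Take $a_0,V,\Pi$ from Lemma 2, and put $N=k+r$. Near $a_0$, layers $2,\dots,d-1$ act as an injective linear map $J$, which is the identity if $d=2$. Rescale these layers so that $J$ has singular values $\Theta(1)$, and give $V$ the norm $\|Ja\|$.

The active outputs are now, up to sign, independent standard Gaussian functionals on $V$, and there are more than $2N$ of them. Call one of them $\psi$, with output index $0$. Let $B$ be the matrix of the others. None of the properties below depends on the signs.

**Choosing $k$ outputs.** The map $(\Pi,\psi)$ has condition number $O(\sqrt k)$ w.h.p. Apply Lemma 3 to it with $E_*=E_0\times\{0\}$ and $C=11$. By (2), with a zero row appended to $M$, each set $T$ counted by $X$ has size $k$, and $E=\ker B_T$ satisfies

$$\Pi E=\{(h,M'h)\},\quad\|M'-M\|_\infty\le\tfrac1{100},\quad|\psi(\zeta)|\le k^{-10}\|h\|_\infty\ \text{ if }\zeta\in E,\ \Pi\zeta=(h,M'h). \tag{8}$$

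Define $\lambda$ by $\psi=\sum_{i\in T}\lambda_iB_i$ on $E^\perp$. We also need

$$\sigma_{\min}(B_T)\ge k^{-1},\qquad\min_i|\lambda_i|\ge k^{-2}. \tag{9}$$

Condition on $E$ and $\psi$, with $\|\psi\|\geq\sqrt k/2$ and (8) holding. The singular values of $B_T$ keep their Gaussian law, so they lie in $[k^{-1},3\sqrt k]$ w.h.p. The direction of $\lambda$ is uniform, and $\|\lambda\|=\Omega(1)$ because the restriction of $\psi$ to $E$ has norm $o(1)$. So (9) fails with conditional probability $o(1)$.

The expected number of counted sets that violate (9) is therefore $o(\mathbb EX)$. Since $X\ge\mathbb EX/2$ w.h.p., some $T$ satisfies both (8) and (9).

**The observations.** Let $\epsilon$ be small and $\epsilon'>0$ much smaller. Put $a_\Phi=a_0+\epsilon'\xi(q_\Phi)$ and

$$x_\Phi=\phi_d(\cdots\phi_2(a_\Phi))+\epsilon\sum_{i\in T}\mathrm{sign}(\lambda_i)\,e_i-(\epsilon-\epsilon'k^{-9})\,e_0.$$

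This is affine in $\Phi$ and within $2\epsilon$ of $G(z_0)$.

Suppose $\Phi$ is satisfiable. Take $h$ from Lemma 1(a), and $\zeta\in E$ with $\Pi\zeta=(h,M'h)$. By Lemma 2, $a_\Phi+\epsilon'\zeta=\phi_1(z)$ for some $z$. The residual $G(z)-x_\Phi$ has absolute value exactly $\epsilon$ on $T$. At index $0$ it is $\epsilon+\epsilon'(\psi(\zeta)-k^{-9})$, which lies in $[0,\epsilon]$ by (8). Elsewhere it is at most $\epsilon$ in absolute value because $\epsilon'$ is small.

Conversely, suppose $\|x_\Phi-G(z)\|_\infty\le\epsilon$. Then $G(z)$ is within $3\epsilon$ of $G(z_0)$. Every active block has full column rank, so going down the layers shows that $\phi_1(z)$ is close to $a_0$. By Lemma 2, $\phi_1(z)=a_\Phi+\epsilon'\zeta$ with $\zeta\in V$, and $\Pi\phi_1(z)=\epsilon'(h,|h|)$ for some $h$.

The constraints on $T$ give $\lambda_iB_i\zeta\ge0$, and the constraint at index $0$ gives $\psi(\zeta)\le k^{-9}$. Split $\zeta=\zeta_E+\zeta_\perp$ orthogonally, with $\Pi\zeta_E=(g,M'g)$. By (8) and (9),

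$$k^{-3}\|\zeta_\perp\|\le\sum_{i\in T}|\lambda_i|\,|B_i\zeta|=\psi(\zeta)-\psi(\zeta_E)\le k^{-9}(1+\|g\|_\infty).$$

Hence $(h,|h|)=(g,M'g+q_\Phi)+O(k^{-6})(1+\|g\|_\infty)$. Lemma 1(b) applies, so $\Phi$ is satisfiable. ∎

### A.8 Proof of Corollaries 1 and 2

Once the index sets are fixed, the constructions of $x_\Phi$ and their verification are deterministic. They use only the following properties of the weights:

- the existence of $z_0$ with the stated signs and zeros;
- rank conditions, and the implication (5);
- the bounds (7)–(9), and in Theorem 4 a bound on $\|\Pi\|$.

Feasibility of a linear system is determined by the signs of its minors. The entries of $M'$ and $\lambda$ are ratios of determinants, and singular value bounds are determined by principal minors. Over all choices of index sets, these properties are therefore determined by the signs of $2^{\mathrm{poly}(k)}$ integer polynomials in the weights. Their degrees and coefficient lengths are $\mathrm{poly}(k)$.

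By Fact 3, w.h.p. each of these polynomials that is not identically zero has absolute value at least $2^{-\mathrm{poly}(k)}$. Rounding to $k^C$ bits then preserves every sign. So Theorems 2 and 4 hold for the rounded network.

For rational weights, $z_0$ and $\xi_1$ can be taken as solutions of linear systems of polynomial size, and $1/\Lambda$ in (6) as the least value of finitely many linear programs of polynomial size. By Cramer's rule they have polynomial bit length. The small parameters can then be taken of the form $2^{-\mathrm{poly}(k)}$. Thus the affine map $\Phi\mapsto x_\Phi$ has a description of polynomial size.

For each large $k$, choose a network that has both this map and the assumed circuit. Hard-wire the weights and the map, and run the circuit on $x_\Phi$. If the circuit returns a code, check its residual by a forward pass. This decides 3SAT on $\lfloor k^{1/50}\rfloor$ variables with circuits of size $\mathrm{poly}(k)$, so NP ⊆ P/poly. ∎
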